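# A Sharp Convergence Rate for Weighted CART under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance weights are used to adapt classification and regression trees (CART) to a target population, but it has been unclear how much they can improve a greedy tree. We answer this question for Lipschitz regression in $d\ge2$ variables with bounded densities and weights. After an arbitrarily small random perturbation of the weights, pruned CART has target risk $n^{-8/(d^2+3d+8)}$ up to logarithms. No additivity or impurity decrease condition is needed. The same rate holds with the exact importance weights for almost every target distribution in a natural random family. The exponent cannot be improved by any bounded weights computed from the covariates. Weights can also matter far beyond constants. For a fixed quadratic regression function and a density ratio arbitrarily close to one, weighted CART attains this rate, while unweighted CART has exponent at most $2^{1-d/2}$.

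## 1 Introduction

CART (Breiman et al., 1984) builds a partition one split at a time, and each split depends on the covariate distribution. This is a concern under covariate shift, where the source population used for training differs from the target population. Cai, Klausch and van de Wiel (2024) address it with domain adaptive CART (DA-CART), which puts importance weights into the split criterion. Coleman et al. (2019) proposed a related forest. Cai et al. report clear gains in simulations and state a consistency theorem without a rate. Their approximation step uses a result of Scornet et al. (2015) that was proved for additive models with uniform covariates.

General theory suggests that such gains should fade. Weighting is usually justified by misspecification (Shimodaira, 2000; Gogolashvili et al., 2023), and a bounded density ratio changes the risk of a given predictor by at most a constant factor. Young and Bühlmann (2025) remark that weights are nearly constant on small leaves, so that weighted and unweighted trees should agree asymptotically. Existing rates for trees under covariate shift do not settle the matter, since they concern dyadic or purely random partitions (Galbraith & Kpotufe, 2023; Clemens-Sewall & O'Reilly, 2026).

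The difficulty is the greedy choice of the partition. Rates for CART are known under additivity (Klusowski & Tian, 2024), or under conditions that require good splits to exist (Chi et al., 2022; Mazumder & Wang, 2023; Vu & Watson, 2026; Xu et al., 2026). Pure interactions violate these conditions and can defeat CART in high dimensions (Tan et al., 2024).

In this paper we determine the best exponent that weighting can give CART over the whole Lipschitz class. It is
$$r_d=\frac{8}{d^2+3d+8}.$$
We construct weights that attain it, and we prove that no bounded covariate-based weights do better. The exponent is smaller than the minimax exponent $2/(d+2)$ (Stone, 1982). However, both naive CART and CART with the exact density ratio can have an exponent that is exponentially small in $d$.

The idea that random reweighting exposes interactions is due to the work on skewing (Page & Ray, 2003; Ray & Page, 2005; Rosell et al., 2005). It also underlies the smoothed analyses of Kalai and Teng (2008) and Brutzkus et al. (2020). Those guarantees concern binary covariates. With continuous covariates, one weight function must work in every cell, and the shapes of the cells must be controlled. The shapes determine $r_d$.

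Section 2 defines weighted CART. Section 3 presents the weights and the two main theorems. Section 4 compares weighted and naive CART in an example, and Section 5 is a discussion. The proofs are in the appendices.

## 2 Classification and regression trees

### 2.1 Weighted CART

Fix $d\ge2$ and $B\ge2$. The source sample $(X_i,Y_i)$, $i=1,\dots,n$, is i.i.d., with $X_i\in[0,1]^d$ and $|Y_i|\le1$. The covariates have density $p$ in the source domain and $q$ in the target domain. Observation $i$ has weight $\omega_i$. Throughout,
$$B^{-1}\le p,\ q,\ \omega_i\le B,\qquad |m(x)-m(x')|\le\|x-x'\|_\infty, \tag{1}$$
where $m(x)=\mathbb E[Y\mid X=x]$ is common to both domains. The target risk of an estimate $\hat m$ is $\mathcal R(\hat m)=\int(\hat m-m)^2q$. We regard any variable selection as already done, so that $d$ counts the retained variables.

Let $\hat\mu=n^{-1}\sum_i\omega_i\delta_{X_i}$, and let $\hat y_A$ be the weighted mean outcome in a box $A$. An axis-parallel split of $A$ into $A_-$ and $A_+$ has empirical gain
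$$\hat\Delta=\frac{\hat\mu(A_-)\hat\mu(A_+)}{\hat\mu(A)}\,(\hat y_{A_-}-\hat y_{A_+})^2, \tag{2}$$
which we set to zero if a child is empty. For binary outcomes this is proportional to the Gini criterion. CART chooses a split of largest gain, cutting midway between consecutive observations and breaking ties by a fixed rule. The *full tree* is grown until every leaf holds one observation.

The estimate $\hat m_\lambda$ uses weighted leaf means on the smallest subtree that minimizes
$$\frac1n\sum_i\omega_i\{Y_i-\hat m(X_i)\}^2+\lambda\cdot(\text{number of leaves}).$$
These subtrees are nested in $\lambda$. The branch below a retained node is obtained by pruning that branch on its own (Breiman et al., 1984, Chapter 10).

### 2.2 The role of the covariate distribution

Suppose that $\omega_i=w(X_i)$ for a function $w$ with values in $[B^{-1},B]$. Then $\hat\mu$ approximates the measure with density $wp$, which we call the *working density*. It equals $p$ for naive CART and $q$ for DA-CART with the exact weights $q/p$.

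Two things can go wrong. First, $m$ may vary within a cell although every split has population gain zero. This requires a cancellation between $m$ and the working density, which weights can destroy. Second, CART may spend its sample on slicing the most visible variables, leaving too few observations for the others. We will see that weights can limit this effect but cannot remove it.

## 3 CART with tilted importance weights

### 3.1 A random tilt of the weights

Let $\phi(x)=\prod_j(1-|x_j|)_+$, and let $\xi_{k\nu}$ be independent fair signs. For $0<\varepsilon\le1/2$, define
$$U(x)=1+\varepsilon\sum_{k\ge1}\frac1{k(k+1)}\sum_{\nu\in\mathbb Z^d}\xi_{k\nu}\,\phi(2^kx-\nu). \tag{3}$$
The integer translates of $\phi$ sum to one. Hence $U$ is continuous and $|U-1|\le\varepsilon$. It depends on neither $n$ nor the data.

### 3.2 Algorithm

The tilted version of DA-CART has three steps.

1. Choose a weight function $w_0$, for example the truncated odds from a selection model fitted on a separate sample.
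2. Draw $U$ and set $\omega_i=w_0(X_i)U(X_i)$.
3. Grow the full weighted tree and prune it with $\lambda=(\log n)^2/n$.

The proofs are unchanged if (3) is truncated at $k=\lceil2\log_2n\rceil$.

### 3.3 Convergence rate on the target domain

**Theorem 1.** *Fix $m$ satisfying (1) and a $B$-Lipschitz function $f:[0,1]^d\to[B^{-1},B]$. There is a constant $C=C(d,B,\varepsilon)$ such that, for $n\ge C$, the following holds with probability at least $1-n^{-2}$ over $U$. For all $p,q,w$ satisfying (1) with $wp$ proportional to $fU$, and for $\lambda=(\log n)^2/n$,*
$$\mathbb E\,\mathcal R(\hat m_\lambda)\le(\log n)^C\,n^{-r_d},$$
*where the expectation is over the source sample. In particular, for almost every $U$ the bound holds for all large $n$.*

The theorem has two uses. If the target density is proportional to $fU$, it covers DA-CART with exact weights, for almost every such target and any source density. If $w_0p$ is Lipschitz, it covers the algorithm of Section 3.2 for any target density. In that case $w_0$ need not be close to $q/p$.

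The proof is in Appendix B. The origin of the exponent is as follows, ignoring logarithms. Suppose that we want accuracy $h$. The tilt guarantees a useful split in every cell where $m$ has standard deviation at least $h$. A competing split can then reduce a side only to $h^{1+N/2}$, where $N$ counts the other sides that are still longer than $h$. In the worst case $N$ takes the values $d-1,\dots,0$ in turn. Cells therefore have volume at least $h^D$, where
$$D=d+\frac{d(d-1)}4 .$$
Balancing $h^2$ against $1/(nh^D)$ gives $r_d=2/(D+2)$.

### 3.4 Other choices of the weights

A *weighting rule* computes $\omega_1,\dots,\omega_n\in[B^{-1},B]$ from the source covariates, any unlabeled target sample and independent randomness. It may also use $p$ and $q$. This includes truncated propensity scores from tree ensembles fitted on the same covariates, as well as truncated kernel weights.

**Theorem 2.** *Let $\tau>0$ and $n\ge n_0(d,B,\tau)$. For all $p,q$ satisfying (1) and every weighting rule, there is a function $m$ satisfying (1) such that, with outcomes $Y\in\{-1,1\}$,*
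$$\mathbb P\Big\{\inf_{\lambda\ge0}\mathcal R(\hat m_\lambda)\ge n^{-r_d-\tau}\Big\}\ge1-\tau .$$

The proof is in Appendix C. The infimum covers every method of choosing $\lambda$, even one that uses target outcomes. Combining Theorem 2 with Theorem 1 for $w=U$ gives the sharp result.

**Corollary.** *For every $B$-Lipschitz source density and every target density satisfying (1),*
$$\inf_{\text{weighting rule},\ \lambda}\ \sup_{\text{law of }Y\mid X}\ \mathbb E\,\mathcal R(\hat m_\lambda)=n^{-8/(d^2+3d+8)+o(1)},$$
*where the supremum is over laws with $|Y|\le1$ and $m$ satisfying (1).*

## 4 An example

For even $d\ge4$, consider
$$m(x)=\frac2d\sum_{i=1}^{d/2}\big(x_{2i-1}-\tfrac12\big)\big(x_{2i}-\tfrac12\big). \tag{4}$$

**Theorem 3.** *Suppose that $m$ is given by (4) and the working density is constant. There is $c=c(d,B)>0$ such that, for large $n$ and with probability at least $1-n^{-2}$, every $\hat m$ that is constant on the leaves of the full tree satisfies*
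$$\mathcal R(\hat m)\ge c\,n^{-2^{1-d/2}}/\log n .$$

The proof is in Appendix D. Take a uniform source and a target density proportional to $U$, so that $q/p=1+O(\varepsilon)$. Theorem 3 applies to naive CART under any pruning. Theorem 1 applies to DA-CART with exact weights. For $d\ge12$ we have $r_d>2^{1-d/2}$, so weighting improves the risk by a power of $n$. The ratio of these exponents grows exponentially with $d$.

Exchanging the two domains reverses the conclusion. Exact weights then make the working density constant, and naive CART is better by a power of $n$.

## 5 Discussion

Weights can change the convergence exponent of a greedy tree, even when the density ratio is nearly one. They do so through the partition, which arguments about a single small leaf do not capture. Under bounded overlap, matching the target distribution is neither necessary nor sufficient for the best exponent. A Lipschitz working density with a small random tilt is sufficient.

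Our results concern exponents in fixed dimension. The constants and logarithmic factors are large, and we make no claim about moderate samples. The exceptional set of tilts in Theorem 1 depends on $m$ and $f$. That theorem also needs a Lipschitz factor $f$, so it does not cover arbitrary piecewise constant weight estimates. We do not treat weights that use the outcomes, unbounded density ratios, or bagged trees.

## Appendix A. Empirical and population gains

**Notations.** We write $L=\log n$ and take $n$ large. Positive constants $c,C$ may change from line to line. They depend only on $d,B,\varepsilon$, and on $\eta$ in Appendix C. A box $A$ has side lengths $\ell_j(A)$ and volume $|A|$. A *$j$-slab* of $A$ is obtained by restricting $x_j$ to an interval. It is an *end slab* if this interval reaches an end of the $j$th side.

The measure $\mu$ always has a density between $c$ and $C$, and $m_A$ is the $\mu$-mean of $m$ on $A$. The population gain $\Delta$ is (2) with $\mu$ and $m_{A_\pm}$ in place of $\hat\mu$ and $\hat y_{A_\pm}$. Its supremum over the splits of $A$ is $\Delta(A)$. A split is *competitive* if $\Delta\ge\Delta(A)/4$.

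Put $F(S)=\int_S(m-m_A)\,d\mu$. Cutting off an end slab $E$ has gain $F(E)^2\mu(A)/\{\mu(E)\mu(A\setminus E)\}$, so $F(E)^2\le\Delta(A)\mu(E)$. Now let $S$ be a $j$-slab inside an end $j$-slab $E$, where $E=A$ is allowed. Then $S$ is a difference of two end slabs inside $E$, and so
$$F(S)^2\le C\Delta(A)|E|. \tag{5}$$

The sample is *$\zeta$-close* to $\mu$ if every box $R$ satisfies
$$|\hat\mu(R)-\mu(R)|+\Big|\frac1n\sum_{X_i\in R}\omega_iY_i-\int_Rm\,d\mu\Big|\le\zeta\sqrt{|R|+\zeta^2}.$$
The next statement is a weighted form of standard bounds (Mazumder & Wang, 2023; Xu et al., 2026). The term "competitive" is from the latter paper.

**Statement 1.**

*(a) If $\omega_i=w(X_i)$ and $\mu$ has density $wp$, then the sample is $C\sqrt{L/n}$-close to $\mu$ with probability at least $1-n^{-2}$. On this event every box $R$ holds at most $C(n|R|+L)$ observations.*

*(b) If the sample is $\zeta$-close to $\mu$, then $|\hat\Delta^{1/2}-\Delta^{1/2}|\le C\zeta$ for every split, and $|R|(\hat y_R-m_R)^2\le C\zeta^2$ for every box that holds an observation. In particular, every node with $\Delta(A)\ge C\zeta^2$ is split competitively.*

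*Proof.* For (a), apply Bernstein's inequality and a union bound to the variables $\omega_i1_R(X_i)$ and $\omega_i(1+Y_i)1_R(X_i)$, for boxes on a grid of mesh $1/n$. These variables are nonnegative, and every box lies between two grid boxes whose volumes differ by $O(1/n)$. This extends the bound to all boxes.

For (b), if $|R|\le C\zeta^2$, both masses of $R$ are $O(\zeta^2)$. The claims are then immediate for $R$ and for any split with child $R$. For larger boxes, $\hat\mu(R)/\mu(R)-1$ and $\hat y_R-m_R$ are $O(\zeta/\sqrt{|R|})$. Insert these bounds in the square root of (2). Its first factor is $O(\sqrt{|R|})$, where $R$ is the smaller child. ∎

## Appendix B. Proof of Theorem 1

**Notations.** Absorb the proportionality constant into $f$, so that $\mu$ has density $fU$. Put
$$v_A(r)=\prod_j\min\{\ell_j(A),r\}.$$
For a box or a face $E$, let $s(E,b)$ be the root mean square of $m-b$ under the uniform distribution on $E$.

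Statements 2 and 3 are proved for fixed boxes and fixed $b$, with failure probability an arbitrarily high power of $1/n$. A union bound then covers all faces and values of $b$ on a grid of mesh $n^{-C}$. In both statements the right side is at least a fixed power of $1/n$. For large $C$, rounding to the grid therefore affects only the constants.

**Statement 2 (the tilt exposes variation).** *With probability at least $1-n^{-3}$, the following holds whenever $|E|\ge n^{-2}$, $|b|\le1$, $s=s(E,b)\ge1/n$ and $\ell_j(E)\ge s/3$. Some $j$-slab $S$ of the box $E$ satisfies*
$$\Big(\int_S(m-b)\,d\mu\Big)^2\ge L^{-C}|E|\,s^2\,v_E(s).$$

*Proof.* To allow for rounding, assume only $s\ge1/(2n)$ and $\ell_j(E)\ge s/4$. Choose $r=2^{-k}\in(s/(2L^2),\,s/L^2]$. Then $k\le CL$. Put $M=\int_E(m-b)^2=s^2|E|$.

Let $e(t)$ be the root mean square of $m-b$ on the section $x_j=t$ of $E$. It is 1-Lipschitz, and its maximum $e^*$ is at least $s$. Thus $e\ge e^*/2$ on an interval of length $s/4$, and $\int e^2\ge s(e^*)^2/16$. Each layer $E\cap\{|x_j-ir|\le r/2\}$, $i\in\mathbb Z$, therefore carries at most $16M/L^2$ of the integral $M$.

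Let $K=\lceil C_0L\rceil$ for a large constant $C_0$. Working from left to right, form $K$ groups of consecutive layers, each carrying at least $M/(2K)$, with one unused layer between groups. This is possible because each group and its unused layer consume at most $M/(2K)+32M/L^2\le M/K$.

Write $\phi_\nu(x)=\phi(x/r-\nu)$ and $u_\nu=\int_E(m-b)f\phi_\nu$. Let $Q_\nu$ be the cube with center $r\nu$ and side $r$. If $Q_\nu$ meets $E$, then $\int_Ef\phi_\nu\ge c\,v_E(r)$. The Lipschitz property gives
$$|m-b|\le C|u_\nu|/v_E(r)+2r\quad\text{on }E\cap Q_\nu .$$
Square and integrate, using $|E\cap Q_\nu|\le v_E(r)$ and $r^2|E|\le M/L^4$. For each group $G$ we obtain
$$\sum_{\nu:\,\nu_j\in G}u_\nu^2\ge c\,v_E(r)M/K\ge L^{-C}|E|s^2v_E(s). \tag{6}$$

Within $E$, the functions $\phi_\nu$ with $\nu_j\in G$ are supported on a slab $S_G$. The unused layers make the interiors of these slabs disjoint. Condition on all signs except the level-$k$ signs that belong to the groups. The integrals over the slabs are then independent and have the form
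$$Z_G=z_G+\frac{\varepsilon}{k(k+1)}\sum_{\nu_j\in G}\xi_{k\nu}u_\nu,$$
with $z_G$ fixed. Since $\mathbb EZ_G^4\le3(\mathbb EZ_G^2)^2$, the Paley–Zygmund inequality gives $Z_G^2\ge\mathbb EZ_G^2/4$ with probability at least $3/16$. By (6), one such group suffices. All groups fail with probability at most $(13/16)^K$. ∎

**Statement 3 (the tilt has little effect across thin boxes).** *With probability at least $1-n^{-3}$, the following holds for all boxes $E$ with $|E|\ge n^{-2}$, all $|b|\le1$, and all end $j$-slabs $E_0$ of $E$. Put $t=\ell_j(E)$ and $\chi=1_{E_0}-(|E_0|/|E|)1_E$. Let $s$ be the root mean square of $m-b$ on the common end face. Then*
$$\Big(\int(m-b)\chi\,d\mu\Big)^2\le CL|E|\Big\{t^2|E|+s^2\sup_{r>0}\min(1,t/r)^2v_E(r)\Big\}.$$

*Proof.* Let $\varphi(x)$ be the value of $(m-b)f$ at the projection of $x$ onto that face. Replacing $(m-b)f$ by $\varphi$ changes the integral by at most $Ct|E|$. The function $\chi$ integrates to zero along each line in direction $j$. Hence $\int\varphi\chi U$ is a centered sum of independent signs.

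At level $k$, put $r=2^{-k}$, and let $Q'_\nu$ be the cube with center $r\nu$ and side $4r$. Then
$$\Big|\int\varphi\chi\phi_\nu\Big|\le\min(1,t/r)\int_{E\cap Q'_\nu}|\varphi|.$$
For $t<r$, this follows by subtracting from $\phi_\nu$ its value on the face. The cubes have bounded overlap. By Cauchy–Schwarz, the squares of these terms sum to at most $C\min(1,t/r)^2v_E(r)|E|s^2$. Sum over levels with the coefficients in (3), and apply Hoeffding's inequality. ∎

We now fix $U$ in the events of Statements 2 and 3. The next statement has a one-dimensional precursor in Xu et al. (2026), proved under an impurity decrease condition.

**Statement 4 (competitive splits are not too thin).** *Let $2/n\le h<1$, $|A|\ge1/n$ and $s(A,m_A)\ge h$. Then*
$$\Delta(A)\ge L^{-C}h^2v_A(h).$$
*If also $\Delta(A)\ge1/n$, both children of a competitive split along $j$ have $j$th side at least $L^{-C}h^{1+N/2}$, where $N=\#\{i\ne j:\ell_i(A)>h\}$.*

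*Proof.* Put $b=m_A$, and note that $|m-b|\le\max_i\ell_i(A)$ on $A$. We first show that
$$\Delta(A)\ge L^{-C}s^2v_A(s) \tag{7}$$
whenever $s\ge h$ is the root mean square of $m-b$ on $A$ or on a face of $A$.

For $A$ itself, apply Statement 2 along the longest side and then use (5). This already proves the first assertion. For a face normal to direction $j$ there are two cases. If $\ell_j(A)\le s/2$, then $s(A,b)\ge s/2$, and the bound for $A$ suffices. Otherwise let $E$ be the end slab of width $s/2$ at that face. Then $s/2\le s(E,b)\le3s/2$, so Statement 2 applies to $E$ in direction $j$. Again (5) gives (7).

Let $E_0$ be the narrower child of a competitive split, and let $\delta$ be its width. Then $F(E_0)^2\ge c\Delta(A)|E_0|$, which also implies $|E_0|\ge n^{-2}$. Let $E\supset E_0$ be the end slab of width $t=\min\{K\delta,\ell_j(A)\}$, where $K$ is a large constant. Either $E=A$ and $F(E)=0$, or (5) gives
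$$(\delta/t)^2F(E)^2\le C\Delta(A)|E_0|/K.$$
In both cases $\{F(E_0)-(\delta/t)F(E)\}^2\ge c\Delta(A)|E|$. Statement 3 yields
$$\Delta(A)\le CL\Big\{t^2|E|+\sup_{r>0}s^2\min(1,t/r)^2v_E(r)\Big\},$$
where $s$ now refers to the end face.

Put $\bar s=\max(s,h)$. For $r\ge\bar s$, the term in the supremum is at most $t^2|E|$. For $r<\bar s$, we have $v_E(r)\le(r/\bar s)v_A(\bar s)$, because some side of $A$ is at least $\bar s$. The term is then at most $(t/\bar s)\,\bar s^2v_A(\bar s)$, which by (7) is at most $L^C(t/h)\Delta(A)$. Therefore
$$\Delta(A)\le CLt^2|E|+L^C(t/h)\Delta(A).$$
So either $t\ge L^{-C}h$, or $t<h$ and
$$t^2|E|\ge L^{-C}h^2v_A(h)\ge L^{-C}h^2v_E(h)\ge L^{-C}h^{2+N}|E|.$$
Since $\delta\ge t/K$, the claim follows. ∎

Now work on the event of Statement 1(a), and set $h=L^{C_1}n^{-1/(D+2)}$ for a large constant $C_1$.

**Statement 5.** *The full tree has a subtree $T^*$ with at most $L^Ch^{-D}$ leaves, each satisfying $s(A,m_A)<h$.*

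*Proof.* Stop each path at its first node with $s(A,m_A)<h$. We show by induction that every node reached satisfies
$$v_A(h)\ge L^{-C}h^D, \tag{8}$$
and that every node before stopping is split as in Statement 4.

Suppose this holds for the ancestors of $A$. Order the coordinates with $\ell_j(A)\le h$ by the time of their last split. At the last split of the $i$th such coordinate, the preceding $i-1$ already had their final lengths. Thus $N\le d-i$ at that split. Statement 4 gives
$$v_A(h)\ge L^{-C}h^{d}\prod_{i=1}^dh^{(d-i)/2},$$
which is (8).

If $s(A,m_A)\ge h$, Statement 4 now gives $\Delta(A)\ge L^{-C}h^{D+2}$. This $C$ does not depend on $C_1$, so we can arrange $\Delta(A)\ge L^2/n$. By Statement 1, $A$ is split competitively. This completes the induction. Finally, $|A|\ge v_A(h)$ bounds the number of leaves. ∎

**Completion of the proof.** Identify a subtree $T$ with its set of internal nodes. Let $\mathcal B(T)$ be the sum of $\int_A(m-m_A)^2d\mu$ over its leaves. A split reduces $\mathcal B$ by $\Delta$ and reduces the training error by $\hat\Delta$.

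Let $\hat T$ be the pruned tree. Comparing it with $\hat T\cup T^*$ gives $\sum_{T^*\setminus\hat T}\hat\Delta\le\lambda|T^*|$. Hence, by Statement 1,
$$\mathcal B(\hat T)\le\mathcal B(T^*)+\sum_{T^*\setminus\hat T}\Delta\le\mathcal B(T^*)+C\lambda|T^*|.$$
Comparing it with $\hat T\cap T^*$ gives
$$\lambda|\hat T\setminus T^*|\le\sum_{\hat T\setminus T^*}\hat\Delta\le2\mathcal B(T^*)+\frac{CL}n|\hat T\setminus T^*|.$$
Thus $\lambda|\hat T|\le\lambda|T^*|+4\mathcal B(T^*)$. Each leaf contributes an estimation error of at most $CL/n\le\lambda$. Since $q\le B$ and the density of $\mu$ is bounded below,
$$\mathcal R(\hat m_\lambda)\le C\{\mathcal B(T^*)+\lambda(|T^*|+1)\}\le Ch^2+\frac{L^C}{nh^D}\le L^Cn^{-r_d}.$$
Outside the event of Statement 1(a), the risk is at most 4. The almost sure assertion follows from the Borel–Cantelli lemma. ∎

## Appendix C. Proof of Theorem 2

We construct a random regression function that makes CART slice $x_1,\dots,x_{d-1}$ in turn. Too few observations then remain to learn the dependence on $x_d$. All $o(1)$ terms are uniform in $p$, $q$ and the weighting rule.

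**Notations.** Fix $0<\eta\le1/(10d)$ and put $\gamma=1-\eta$. Define
$$a_k=h^{1+\gamma(d-k)/3}\ \ (k\le d),\qquad \theta_k=h^{1+\gamma(d-k)/2}\ \ (k\le d-2),\qquad \theta_{d-1}=h^{3/2-d\eta},$$
where $h$ is determined by
$$n\,h^{3-\eta}\prod_{j<d}\theta_j=1. \tag{9}$$
Then $h^2=n^{-r_d-O(\eta)}$. We choose $\eta$ so that the last term in the exponent is smaller than $\tau/2$.

Write $u\ll u'$ if $u/u'$ is at most a positive power of $h$. For $k<d$ and $1\le i\le d-k$, the following hold whenever the indices are defined:
$$\theta_{k-1}\ll\theta_k\ll a_k,\qquad \theta_{k-2}^2\ll a_k^3\le\theta_k^2,\qquad a_k^3=h^\eta\theta_{k-1}^2, \tag{10}$$
$$a_{k+i}^{2+i}\le h^\eta\theta_k^2,\qquad a_{k+i}^{3+i}\le h^\eta a_k^3, \tag{11}$$
$$h^{(d-2)\eta}\,\theta_k^2\prod_{j\le k}\theta_j\gg1/n. \tag{12}$$
Relations (10) follow by comparing exponents. For (11), use $2+i\ge3$ and $\theta_k^2\ge h^{2+\gamma(d-k)}$. In (12), $n$ times the left side equals
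$$h^{(d-1)\eta-3}\,\theta_k^2\Big/\prod_{k<j<d}\theta_j .$$
For $k=d-1$ this is $h^{-(d+1)\eta}$. For smaller $k$ it is at least $h^{(d-1)\eta-(d-k-1)/4}$, since every $\theta_j\le h^{5/4}$.

For $\nu\in\mathbb Z^k$, define the bump
$$\varphi_{k\nu}(x)=\operatorname{dist}(x_k,a_k\mathbb Z)\prod_{j<k}\min\Big\{1,\frac{\operatorname{dist}(x_j,a_k\mathbb Z)}{\kappa a_k}\Big\}\prod_{j\le k}1\{\lfloor x_j/a_k\rfloor=\nu_j\},$$
where $\kappa=1/(40d^2)$. With independent fair signs $\sigma_{k\nu}$, put
$$g_k=\sum_\nu\sigma_{k\nu}\varphi_{k\nu},\qquad g=\sum_{k=1}^dg_k,\qquad m=m_\sigma=c_0g .$$
For a small constant $c_0$, every $m_\sigma$ satisfies (1) and $|m_\sigma|\le1/2$.

Call $x$ *typical* if $\operatorname{dist}(x_j,\frac12a_k\mathbb Z)\ge2\kappa a_k$ for all $j,k$. Typical points have volume at least $3/4$. Finally, put $\varpi=\exp(-L^{4/5})=n^{-o(1)}$.

The first step replaces arbitrary sample weights by a weight function. It uses the duality argument behind the dense model theorem (Reingold et al., 2008; Gowers, 2010).

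**Statement 6.** *With probability $1-o(1)$ over the covariates and weights, there is a measure $\mu$, not depending on $\sigma$, with density in $[B^{-2},B^2]$ and the following property. With conditional probability $1-o(1)$ over $\sigma$ and the outcomes, the sample is $L^2/\sqrt n$-close to $\mu$.*

*Proof.* Let $P$ be the source distribution and $P_n$ its unweighted empirical version. For a signed measure $\alpha$, put
$$\|\alpha\|=\sup_{\text{boxes }R}\frac{|\alpha(R)|}{\sqrt{|R|+1/n}},\qquad \|\alpha\|_*=\|\alpha\|+\mathbb E_\sigma\|m_\sigma\alpha\| .$$
Let $e_i$ be conditionally independent, centered and bounded by 2. Boxes select at most $n^{2d}+1$ subsets of the sample. By Hoeffding's inequality and the count bound in Statement 1(a),
$$\mathbb E\Big\|\frac1n\sum_ie_i\delta_{X_i}\Big\|\le CL/\sqrt n . \tag{13}$$
This holds conditionally on covariates satisfying the count bound. It also holds unconditionally, since the norm never exceeds $2\sqrt n$.

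We have $\|\alpha\|_*=\sup_{G\in\mathcal G}\int G\,d\alpha$, where $\mathcal G$ is the convex set of functions $G_0+\mathbb E_\sigma[m_\sigma G_\sigma]$, with $G_0$ and all $G_\sigma$ in the convex hull of $\{\pm1_R/\sqrt{|R|+1/n}\}$. The functions $w$ with values in $[B^{-1},B]$ form a convex, weak-star compact set. The minimax theorem (Sion, 1958) therefore gives
$$\min_w\|\hat\mu-wP\|_*=\sup_G\min_w\{\hat\mu G-P(wG)\}\le\sup_G(P_n-P)\Phi(G),$$
where $\Phi(t)=\max(Bt,t/B)$. The inequality uses $\omega_iG(X_i)\le\Phi(G(X_i))$.

The function $\Phi$ is $B$-Lipschitz. Symmetrization and the contraction principle (Ledoux & Talagrand, 1991) bound the expectation of the right side by $C\,\mathbb E\|n^{-1}\sum_ie_i\delta_{X_i}\|_*$, with fair signs $e_i$. By (13), this is $O(L/\sqrt n)$.

With probability $1-o(1)$, the minimum is therefore at most $L^{3/2}/\sqrt n$. Let $\mu=wP$ attain it. To finish, apply Markov's inequality to $\|m_\sigma(\hat\mu-\mu)\|$, and to (13) with $e_i=\omega_i\{Y_i-m(X_i)\}/B$. ∎

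We now condition on such covariates and weights, with the count bound in force, and fix $\mu$. Let $\mathbb E_A$ denote expectation under $\mu$ conditioned on $A$.

Represent a split of $A$ along $j$ by a function $\psi$ that is constant on each child, with $\mathbb E_A\psi=0$ and $\mathbb E_A\psi^2=1$. Its gain is $\mu(A)(\mathbb E_A[m\psi])^2$. Let $\pi\le1/2$ be the relative width of the narrower child, and put
$$\beta^2=\mathbb E_A\big(\mathbb E_A[\psi\mid x_{-j}]\big)^2,$$
where $x_{-j}$ denotes the other coordinates. The narrower child has probability between $c\pi$ and $C\pi$, even conditionally on $x_{-j}$. Hence
$$\mathbb E_A|\psi|\le C\sqrt\pi,\qquad \beta^2\le C\pi. \tag{14}$$
Call a split a *proxy split* if $\beta\ge L^{-1/4}$. Such a split is informative about the other coordinates. Bounded weights allow only few of them.

**Statement 7.** *In any tree, for all $x$ outside a set of volume $o(1)$, the fractions of side length retained at the proxy splits on the path of $x$ have product at least $\varpi$.*

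*Proof.* Fix $j$. Let $J(A)$ be $\mu(A)$ times the mutual information between $x_j$ and $x_{-j}$ within $A$. At the root, $J\le C$. By the chain rule, $J(A)\ge J(A_-)+J(A_+)$ for every split.

For a split along $j$, the difference is $\mu(A)$ times the mutual information between the child indicator and $x_{-j}$. The Kullback–Leibler divergence between Bernoulli laws with means $u,u'$ is at least $(u-u')^2/\{2\max(u,u')\}$. Here both means are at most $C\pi$, so the difference is at least $c\mu(A)\beta^2$.

Summing over nodes and coordinates gives $\sum_A\mu(A)\beta_A^2\le C$. By Markov's inequality, a path has at most $L^{3/4}$ proxy splits, except on a set of volume $O(L^{-1/4})$. By (14), each retains a fraction of at least $cL^{-1/2}$. Finally, $(cL^{-1/2})^{L^{3/4}}\ge\varpi$. ∎

Put $V_k(A)=a_k^2\prod_{j\le k}\min\{1,a_k/\ell_j(A)\}$.

**Statement 8.** *With probability $1-o(1)$ over $\sigma$, there is a set $\mathcal N$ of volume $o(1)$ such that the following hold for all $k$ and all splits of boxes $A$ with sides at least $1/n$.*

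*(a) $(\mathbb E_A[g_k\psi])^2\le CL\,V_k(A)$.*

*(b) If $A\not\subset\mathcal N$, the split is along $j$, and no $\varphi_{k\nu}$ depends on $x_j$ within $A$, then*
$$(\mathbb E_A[g_k\psi])^2\le C(\beta^2\log L+L^{-2})\,V_k(A).$$

*Proof.* Put $\chi=\psi1_A/\mu(A)$ and $u(\chi)=(\int\varphi_{k\nu}\chi\,d\mu)_\nu$. Then $\mathbb E_A[g_k\psi]=\langle\sigma_k,u(\chi)\rangle$. The bumps do not overlap. By Cauchy–Schwarz, every function $\tilde\chi$ supported in $A$ satisfies
$$\|u(\tilde\chi)\|_2^2\le CV_k(A)\,\mu(A)\int\tilde\chi^2\,d\mu. \tag{15}$$
Thus $\|u(\chi)\|_2^2\le CV_k(A)$. In case (b) we may replace $\psi$ by $\mathbb E_A[\psi\mid x_{-j}]$, which gains a factor $\beta^2$.

Since $V_k\ge n^{-d-2}$, (14) settles splits with $\pi\le n^{-2d-4}$. For the others, round to a grid of mesh $n^{-C}$ and use Hoeffding's inequality with a union bound. With probability $1-o(1)$,
$$|\langle\sigma_k,u\rangle|\le C\sqrt L\,\|u\|_2+n^{-d-2} \tag{16}$$
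for all vectors $u(\chi)$ and all differences of two of them. This proves (a). By (14), it also proves (b) when $\pi\le L^{-3}$.

If $\pi>L^{-3}$, we round more coarsely. In each direction $i$, use multiples of $L^{-10}2^{\lfloor\log_2\ell_i(A)\rfloor}$. Move the faces inward to this grid, and round the cut to it. Each child changes by a fraction $O(L^{-7})$ of its measure. The resulting function $\chi'$ therefore satisfies $\mu(A)\int(\chi-\chi')^2d\mu\le CL^{-7}$.

The boxes containing a fixed point $x$ produce at most $L^C$ different functions $\chi'$. With probability at least $1-1/L$, all of them satisfy
$$|\langle\sigma_k,u(\chi')\rangle|\le C\sqrt{\log L}\,\|u(\chi')\|_2\quad\text{for all }k.$$
Let $\mathcal N$ be the set of $x$ for which this fails. Its expected volume is at most $1/L$. Applying (15) and (16) to $\chi-\chi'$ proves (b). ∎

**Statement 9.** *Assume the events of Statements 6 and 8. Let $x$ be typical and outside the exceptional sets of Statements 7 and 8. Then its path in the full tree reaches a node with $\ell_j\le\theta_j$ for all $j<d$. The first such node has $\ell_d\ge\varpi$.*

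*Proof.* A node is in *stage* $k<d$ if $k$ is the first index with $\ell_k>\theta_k$. Stages do not decrease along a path. We prove the following claim by induction along the path of $x$.

> A node in stage $k$ is split. If the split is along $j$ and is not a proxy split, then $j\le k$, and both children have $j$th side at least $ch^\eta\theta_j$.

Suppose that $A$ is in stage $k$ and that the claim holds for its ancestors. Statement 7 gives
$$\ell_j\ge\varpi\quad(j>k),\qquad \ell_j\ge c\varpi h^\eta\theta_j\quad(j<k). \tag{17}$$
In particular, all sides are at least $1/n$. Put
$$\rho=\min(\ell_k,a_k),\qquad V=\rho^3/\ell_k,\qquad H=\sum_{j<k}\ell_j,\qquad \Gamma=\sup_\psi|\mathbb E_A[g\psi]| .$$
By (10), we have $\rho\ge\theta_k$, $H=o(\rho)$ and $V\ge a_k^3$.

*The form of $g$ on $A$.* The point $x$ is typical, and $\ell_j\ll a_j$ for $j<k$. Hence, for $y\in A$,
$$g_1(y)+\dots+g_k(y)=\text{constant}+\sum_{j<k}\pm y_j+z(y_k). \tag{18}$$
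Here $z(y_k)=g_k(y)$ is continuous, is bounded by $a_k$, and has slope $\pm1$ on each interval of the grid $\frac12a_k\mathbb Z$.

By (17) and (11),
$$V_{k+i}(A)\le\varpi^{-d}a_{k+i}^{2+i}\min(1,a_{k+i}/\ell_k)\le\varpi^{-d}h^\eta V.$$
Statement 8(a) shows that $g_{k+1},\dots,g_d$ contribute only $o(\sqrt V)$ to any $\mathbb E_A[g\psi]$. For a split along $j\ne k$, we also have
$$|\mathbb E_A[z\psi]|\le C\sqrt V\,(\beta\sqrt{\log L}+L^{-1}). \tag{19}$$
If $\ell_k\ge a_k$, this is Statement 8(b). Otherwise it follows from $|\mathbb E_A[z\psi]|\le\beta\ell_k=\beta\sqrt V$.

*Lower bounds on $\Gamma$.* The initial segment of length $\rho$ of the $k$th side contains an interval of length $\rho/3$ on which $z$ is linear. Consider the slabs over the outer thirds of this interval. Since $H=o(\rho)$, on one of them the function (18) differs from its mean over $A$ by at least $\rho/20$, with a constant sign. The integral of this difference is at least $c\rho^2|A|/\ell_k$ in absolute value. Apply (5) to the function (18), with $E$ the end slab of width $\rho$. Since the later components are negligible,
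$$\Gamma\ge c\sqrt V. \tag{20}$$
If $k\ge2$, consider also the midpoint split along $k-1$. The term $\pm y_{k-1}$ contributes at least $c\ell_{k-1}$ in absolute value. By (10), $\sum_{j\le k-2}\ell_j=o(\sqrt V)$. With (19) this gives $\Gamma\ge cH-C\sqrt{V\log L}$. Using (20), we conclude that
$$H\le C\Gamma\sqrt{\log L}. \tag{21}$$

*The chosen split.* By (20), (17) and (12),
$$\Delta(A)\ge c\rho^3\prod_{j\ne k}\ell_j\ge c\varpi^dh^{(d-2)\eta}\theta_k^2\prod_{j\le k}\theta_j\gg1/n .$$
By Statement 1(b), $A$ is split, and the chosen split satisfies $|\mathbb E_A[g\psi]|\ge\Gamma/2$.

Suppose that it is along $k$. The function (18) has oscillation $O(\rho)$ on $A$, so (14) and (20) give $\rho\sqrt\pi\ge c\sqrt V$. Thus $\pi\ell_k\ge c\rho\ge c\theta_k$.

Suppose instead that it is along $j\ne k$, with $\beta<L^{-1/4}$. The linear terms other than $\pm y_j$ contribute at most $\beta H$, which is $o(\Gamma)$ by (21). The term $z$ contributes $o(\Gamma)$ by (19) and (20). A term $\pm y_j$ must therefore be present, so $j<k$, and it must satisfy $\ell_j\sqrt\pi\ge c\sqrt V$. By (10),
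$$\pi\ell_j\ge cV/\ell_j\ge c\,a_{j+1}^3/\theta_j=c\,h^\eta\theta_j .$$
This proves the claim.

The tree is finite, so the path eventually leaves all stages $k<d$. Until then, every split along $d$ is a proxy split. Hence $\ell_d\ge\varpi$. ∎

Call a box a *needle* if it contains a typical point, has $\ell_j\le\theta_j$ for $j<d$, and has $\ell_d\ge\varpi$.

**Statement 10.** *With probability $1-o(1)$, every needle $A$ that is a node of the full tree satisfies $\int_A(\hat m_\lambda-m)^2\ge ch^2|A|$ for all $\lambda\ge0$.*

*Proof.* Given the covariates, at most $n^{4d}$ boxes can be nodes. Fix a needle $A$ among them. The grid $h\mathbb Z$ in direction $d$ cuts it into $K\ge\varpi/h-2$ complete blocks, which cover at least half of $A$. On each block, $g_d=\pm\operatorname{dist}(y_d,h\mathbb Z)$ with its own independent sign. Condition on all other signs.

If $A$ is a node, the restriction of $\hat m_\lambda$ to $A$ is either a constant or a cost-complexity pruning of the tree grown from the data in $A$. Constants have the required error, because $m$ has slope $\pm c_0$ along $y_d$ on each half block. As $\lambda$ varies, there are at most $n$ prunings. They are determined by the data in $A$, whether or not $A$ is a node.

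By (9) and the count bound, each block holds at most $Ch^{-2+\eta}$ observations. Changing its sign changes each conditional mean by $O(h)$. The two laws of its outcomes thus have Kullback–Leibler divergence $O(h^\eta)$, and total variation distance at most $1/2$. They can therefore be written as $\frac12\Pi_0+\frac12\Pi_\pm$, with a common component $\Pi_0$.

Generate the outcomes through these mixtures. With probability at least $1-e^{-cK}$, at least $K/3$ blocks use $\Pi_0$. Given the mixture labels and the outcomes in $A$, the signs of these blocks remain independent and fair.

Consider any one of the prunings. On each such block, the parallelogram identity shows that at least one sign gives an integrated squared error of at least $ch^2$ times the block volume. By Hoeffding's inequality, this sign occurs on at least $K/8$ blocks, except with probability $e^{-cK}$. Since $K$ exceeds a positive power of $n$, a union bound over boxes and prunings finishes the proof. ∎

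**Completion of the proof.** With probability $1-o(1)$, Statement 9 provides disjoint needles that are nodes and have total volume at least $1/2$. Statement 10 and $q\ge1/B$ give
$$\inf_\lambda\mathcal R(\hat m_\lambda)\ge ch^2\ge n^{-r_d-\tau}.$$
The probability is an average over $\sigma$, so the same bound holds for some fixed $\sigma$. ∎

## Appendix D. Proof of Theorem 3

Work on the event of Statement 1(a). Call $\{\Delta/\mu(A)\}^{1/2}$ the *score* of a split. The chosen split has a score within $e(A)=C\sqrt{L/(n|A|)}$ of the best one.

A node is a product of $d/2$ rectangles, one for each pair of variables in (4). Suppose that the $i$th rectangle has sides $\ell,\ell'$ and center $(\frac12+b,\frac12+b')$. Cutting its first side at fraction $\pi$ has score $\sqrt{\pi(1-\pi)}\,|b'|\ell/d$. The best score in this pair is therefore
$$\Gamma_i=\max(|b'|\ell,\,|b|\ell')/(2d).$$
It is unaffected by splits in other pairs. Let $\Gamma_{(1)}\ge\Gamma_{(2)}$ be the two largest of these values.

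**Statement 11.** *When a pair is split at a node $A$, every other pair has $\Gamma_i\le41e(A)$.*

*Proof.* The other pairs have $\Gamma_i\le\Gamma_{(2)}+e(A)$, because the chosen split is nearly best. It remains to show that $\Gamma_{(2)}\le40e$ at every node. At the root all scores vanish. Assume the bound at $A$, and let $A'$ be a child.

If $\Gamma_{(1)}(A)\le2e(A)$, then $\Gamma_{(2)}(A')\le2e(A)\le2e(A')$. Otherwise the chosen score is at least $\Gamma_{(1)}/2$, which forces $\pi(1-\pi)\ge1/16$. Then $e(A')\ge\sqrt{16/15}\,e(A)$, and $\Gamma_{(2)}(A')\le41e(A)\le40e(A')$. ∎

Fix $x$ with $|x_j-\frac12|\ge\frac14$ for all $j$. Along its path, call a pair *open* once its shorter side is at most $1/4$. The center of that side is then at distance at least $1/8$ from $1/2$. Hence $\Gamma_i$ is at least a constant times the longer side, and the rectangle has area at most $C\Gamma_i^2$.

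Let $A_t$ be the node whose split opens the $t$th pair, and put $N_t=n|A_t|$. The pair opened at $A_{t-1}$ has area greater than $1/16$ in $A_{t-1}$. By Statement 11, its area in $A_t$ is at most $CL/N_t$. Consequently,
$$N_t^2\le CL\,N_{t-1},\qquad\text{and so}\qquad N_{d/2}\le CL\,n^{2^{1-d/2}}.$$
Thus $x$ lies in a node that has an unopened pair and holds at most $M=CL\,n^{2^{1-d/2}}$ observations. This node is $A_{d/2}$, or the leaf if the path ends earlier. The maximal nodes with these two properties are disjoint and have total volume at least $2^{-d}$.

In such a node $A$, the unopened rectangle contains a square of side $1/16$ on which both coordinates are at distance at least $1/16$ from $1/2$. Fix the other coordinates. The leaves cut this square into at most $M$ rectangles $R$. On each of them, $m$ has variance at least $c(b'^2\ell^2+b^2\ell'^2)\ge c|R|$. The integrated squared error on the square is therefore at least $c\sum|R|^2\ge c/M$.

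Integrating over the other coordinates gives $\int_A(\hat m-m)^2\ge c|A|/M$. Summing over the maximal nodes and using $q\ge1/B$ proves the theorem. ∎
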